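# The complexity of sentential identity over commutative substructural and normal modal logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suszko's logic $\mathsf{SCI}$ adds to classical logic a connective $\equiv$ for sameness of denotation. Adding the same axioms to another logic $L$ gives a non-Fregean logic $L^\equiv$. We show that $L^\equiv$ is polynomial-time equivalent to $L$ whenever $L$ is an axiomatic extension of the commutative full Lambek calculus. This covers all superintuitionistic logics, Łukasiewicz logic, and multiplicative-additive linear logic ($\mathsf{MALL}$). For such $L$, the two logics also agree on the finite model property, the disjunction property, and Craig interpolation. The proof shows that an approximately correct table of identities lies close to an exact model, with only a linear loss. For a normal modal logic $L$ with finitely many modalities, with necessitation applying to the identity axioms, theoremhood in $L^\equiv$ is instead polynomial-time equivalent to global consequence in $L$. The same holds for commutative substructural logics with a bottom constant, once Leibniz's law is added. Thus $\mathsf K$ with identity is EXPTIME-complete, while $\mathsf{MALL}$ is PSPACE-complete with Suszko's axioms and undecidable with Leibniz's law.

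## 1 Introduction

In this paper we determine how much harder a logic becomes when Suszko's identity connective is added to it. There are two main results. Over every commutative substructural logic, the new logic is polynomial-time equivalent to the old one. Over every normal modal logic with finitely many modalities, it is polynomial-time equivalent to the global consequence relation.

Non-Fregean logic separates what a sentence denotes from its truth value [21]. Its basic system, $\mathsf{SCI}$, has a connective $\equiv$ whose axioms say that identity is reflexive, is respected by all connectives, and entails implication. Nothing in these axioms is specific to classical logic. Over a many-valued base, for example, identity becomes a matter of degree. The sentences 'The lake is frozen', 'The lake is covered with ice', and 'Seven is prime' may all be fully true, although only the first two are close in meaning.

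Decision problems for such systems have been treated one logic at a time. Bloom and Suszko proved $\mathsf{SCI}$ decidable [3]. Golińska-Pilarek, Huuskonen, and Zawidzki gave a complexity-optimal labelled tableau for it [9], and proposed extending their approach to modal, intuitionistic, and many-valued non-Fregean logics, among others. The intuitionistic version $\mathsf{ISCI}$, due to Łukowski [16], was shown decidable by special proof systems [7, 23]. Certain modal logics have been recovered as non-Fregean theories by equating identity with strict equivalence [14, 20]. Here identity is a separate connective and may be finer than strict equivalence. We know of no earlier complexity transfer theorem for either of the two classes studied here.

The classical way to eliminate equality is Ackermann's reduction [1]: regard the relevant equations as atoms and assume finitely many instances of the equality axioms. Without contraction this meets an obstacle. An antecedent can be used only once, while reusable assumptions turn theoremhood into consequence, which is undecidable already for $\mathsf{MALL}$ [15]. Nor can we count uses in a cut-free proof, since an arbitrary substructural logic comes with no cut-free calculus.

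We bound the number of uses semantically. From any table of values for identities we build an exact model over the same algebra of truth values. The model differs from the table by an amount linear in the length of the formula and in the failure of the axioms. The construction draws on congruences of finitely presented algebras [12], Valverde's representation of graded equivalences [24], and McShane's extension formula [18]. Graded congruences themselves are standard in fuzzy equational logic [2].

Section 2 defines the logics. Section 3 presents the reduction, proves it sound and complete, and derives the transfer theorems. Section 4 treats Leibniz's law and modal logics. Section 5 lists open questions. The propositions are proved in Appendix A.

## 2 Logics with identity

**Syntax.** A *base language* $\mathcal L$ is a finite set of connectives containing the binary $\to,\cdot,\wedge,\vee$ and the constant $1$. The set $\mathsf{FOR}$ consists of the formulas built from countably many atoms by $\mathcal L$ and a further binary connective $\equiv$. Formulas $\varphi\equiv\psi$ are *identities*.

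The size $|\varphi|$ counts all occurrences of atoms and connectives. We write $\varphi^k$ for the $k$-fold product, and $\varphi\leftrightarrow\psi$ for $(\varphi\to\psi)\wedge(\psi\to\varphi)\wedge1$. A *context* $\chi[\,]$ is a formula with exactly one hole. The letters $r,s,t,u$ also denote formulas.

**Base logics.** A *commutative residuated lattice* is a lattice with a commutative monoid operation $\cdot$, with unit $1$, and an operation $\to$ such that $ab\le c$ iff $a\le b\to c$. Products are monotone and distribute over joins. For $c\le1$, the inequality $c\le a\leftrightarrow b$ means that $ca\le b$ and $cb\le a$. This gives the following laws, the last for finite non-empty families:

$$a\leftrightarrow a=1,\qquad a\leftrightarrow b=b\leftrightarrow a\le 1,\qquad (a\leftrightarrow b)(b\leftrightarrow c)\le a\leftrightarrow c,\tag{1}$$

$$(a\leftrightarrow a')(b\leftrightarrow b')\le (a\mathbin\# b)\leftrightarrow(a'\mathbin\# b')\qquad\text{for }\#\in\{\to,\cdot,\wedge,\vee,\leftrightarrow\},\tag{2}$$

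$$\bigwedge_i(a_i\leftrightarrow b_i)\le\Big(\bigwedge_i a_i\leftrightarrow\bigwedge_i b_i\Big)\wedge\Big(\bigvee_i a_i\leftrightarrow\bigvee_i b_i\Big).\tag{3}$$

A *base logic* $L$ is given by a variety of $\mathcal L$-algebras that expand commutative residuated lattices. Its members are the *$L$-algebras*.

An *evaluation* in an $L$-algebra $A$ is a map $h:\mathsf{FOR}\to A$ commuting with the connectives of $\mathcal L$. Its values on atoms and on identities are arbitrary. It *validates* $\varphi$ if $1\le h(\varphi)$, and $\varphi$ is *valid in $A$* if all evaluations in $A$ validate it. We write $\Gamma\vdash_L\varphi$ if every evaluation in an $L$-algebra that validates $\Gamma$ also validates $\varphi$. Thus **$L$ treats identities as further atoms**. The *consequence problem* asks whether $\Gamma\vdash_L\varphi$ for finite $\Gamma$, and *theoremhood* is the case $\Gamma=\emptyset$.

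We call $L$ *non-expansive* if, for every $k$-ary $\#\in\mathcal L$, its algebras satisfy

$$\prod_{i=1}^k(a_i\leftrightarrow b_i)\le \#(a_1,\dots,a_k)\leftrightarrow\#(b_1,\dots,b_k).\tag{4}$$

A *commutative substructural logic* is an axiomatic extension of the calculus $\mathsf{FL_e}$, with or without lattice bounds [6]. All these logics are non-expansive by (2), and remain so if $\neg a=a\to0$ is taken as primitive. Superintuitionistic logics are the case in which $\cdot$ is $\wedge$ and $0$ is the least element.

**Axiomatization.** Let $\mathsf{Id}$ be the set of instances of Suszko's schemes, where $\#$ ranges over $\mathcal L\cup\{\equiv\}$:

- **(I1)** $\varphi\equiv\varphi$;
- **(I2)** $(\varphi_1\equiv\psi_1)\to\big(\cdots\to\big((\varphi_k\equiv\psi_k)\to(\#(\varphi_1,\dots,\varphi_k)\equiv\#(\psi_1,\dots,\psi_k))\big)\cdots\big)$;
- **(I3)** $(\varphi\equiv\psi)\to(\varphi\to\psi)$.

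These are the identity axioms of [9], with one congruence scheme for each connective. We define $\Gamma\vdash_{L^\equiv}\varphi$ to mean $\Gamma\cup\mathsf{Id}\vdash_L\varphi$. Equivalently, the schemes are added to a Hilbert calculus for $\vdash_L$.

Classical and intuitionistic logic give $\mathsf{SCI}$ and $\mathsf{ISCI}$ with some redundant connectives. These are conservative additions, since they can be replaced by their definitions throughout a derivation.

**Semantics.** Let $U$ be an algebra for the language $\mathcal L\cup\{\equiv\}$. A *graded congruence* on $U$ is a map $E:U^2\to A$ such that:

- **(G1)** $E(x,y)\le1=E(x,x)$;
- **(G2)** $E(x,y)=E(y,x)$;
- **(G3)** $E(x,y)E(y,z)\le E(x,z)$;
- **(G4)** $\prod_iE(x_i,y_i)\le E(\#(\bar x),\#(\bar y))$ for every $\#\in\mathcal L\cup\{\equiv\}$.

An *$A$-model* is a pair $\langle U,D\rangle$ in which $D:U\to A$ commutes with $\mathcal L$ and $E(x,y)=D(x\equiv y)$ is a graded congruence satisfying

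$$E(x,y)\le D(x)\leftrightarrow D(y),\qquad E(x,y)=1\text{ only if }x=y.$$

A *valuation* is a homomorphism $V:\mathsf{FOR}\to U$. So $V(\varphi)$ is the denotation of $\varphi$, and $D(V(\varphi))$ is its truth value. A formula is *true* in the model if its truth value is at least $1$ under every valuation. For the two-element Boolean algebra, this is the usual semantics of $\mathsf{SCI}$.

**Proposition 1.** *For an evaluation $h$ in $A$, the following are equivalent:*

1. *$h$ validates $\mathsf{Id}$;*
2. *$E(s,t)=h(s\equiv t)$ is a graded congruence on $\mathsf{FOR}$, and $E(s,t)\le h(s)\leftrightarrow h(t)$;*
3. *$h=D\circ V$ for some $A$-model and valuation.*

*The same holds for the formulas over any fixed set of atoms.*

In particular, the theorems of $L^\equiv$ are the formulas true in all models over $L$-algebras.

*Example 1.* Let $A$ be the Łukasiewicz algebra $[0,1]$. Then $1-E$ is a metric on denotations, and $D$ and the operations are 1-Lipschitz in each argument. Take $U=A$, let $D$ be the identity map, and interpret $\equiv$ as $\leftrightarrow$. If $V(p)=1$ and $V(q)=1/2$, then $(p\equiv q)\to(p^2\to q^2)$ has value $1/2$. One use of an identity therefore does not pay for two replacements.

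## 3 Reduction

In this section we reduce $L^\equiv$ to $L$ for every non-expansive $L$. The reduction depends only on the language.

### 3.1 Reduction for $L^\equiv$

A *cover* of $\varphi$ is a finite non-empty set $S$ of formulas that is closed under subformulas and contains both sides of every identity occurring in $\varphi$. Such a set also covers each of its members. Let $S_\varphi$ be the least cover of $\varphi$ containing $1$.

Let $\alpha_S$ be the $\wedge$-conjunction of $1$ and the following formulas, for all $s,t,u\in S$:

- **(E1)** $s\equiv s$;
- **(E2)** $(s\equiv t)\to((s\equiv u)\leftrightarrow(t\equiv u))$;
- **(E3)** $\prod_i(s_i\equiv t_i)\to(s\equiv t)$, whenever $s=\#(s_1,\dots,s_k)$ and $t=\#(t_1,\dots,t_k)$ with $k\ge1$;
- **(E4)** $(s\equiv t)\to(s\leftrightarrow t)$.

These formulas play the part of the equality rules of [9], with the members of $S$ as labels. The reduction is

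$$\varphi\ \longmapsto\ \alpha_{S_\varphi}^{\,3|\varphi|}\to\varphi .$$

### 3.2 Soundness and completeness

**Theorem 1 (Soundness).** *Let $L$ be any base logic. Then $\vdash_{L^\equiv}\alpha_S$. If $\alpha_S^k\to\varphi$ is valid in an $L$-algebra $A$, then $\varphi$ is true in all $A$-models.*

*Proof.* Let $h=D\circ V$. By Proposition 1, $h$ validates (E1)–(E4), so $h(\alpha_S)=1$. Both claims follow. ∎

For completeness, fix an $L$-algebra $A$, a cover $S$, and an arbitrary evaluation $h$ in $A$. Put

$$e(s,t)=h(s\equiv t),\qquad \eta=h(\alpha_S)\le1.$$

The element $\eta$ measures how well the table $e$ obeys the axioms. We have $\eta\le e(s,s)$, and $\eta\, h(\beta)\le h(\gamma)$ for every conjunct $\beta\to\gamma$ of $\alpha_S$.

Write $a\approx_jb$ for $\eta^j\le a\leftrightarrow b$. The index $j$ can always be increased. By (1) and (2), indices add along chains and under products and $\leftrightarrow$. By (3), **meets and joins do not increase the index**. This is what keeps the error linear.

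We represent a denotation by the vector of its degrees of identity with the members of $S$. For $x,y\in A^S$, put

$$\|x,y\|=\bigwedge_{u\in S}\big(x(u)\leftrightarrow y(u)\big).$$

For each $k$-ary $\#\in\mathcal L\cup\{\equiv\}$, define an operation on $A^S$ by

$$\widehat\#(x_1,\dots,x_k)(u)=\bigvee_{r=\#(r_1,\dots,r_k)\in S}x_1(r_1)\cdots x_k(r_k)\,e(r,u).\tag{5}$$

If $S$ has no formula with main connective $\#$, the value is $1$. Let $\mu:\mathsf{FOR}\to A^S$ be the homomorphism with $\mu(p)(u)=e(p,u)$ for atoms $p\in S$, and $\mu(p)(u)=1$ for other atoms. The next two propositions hold for every base logic.

**Proposition 2.** *The map $\|\cdot,\cdot\|$ is a graded congruence for the operations (5).*

**Proposition 3.** *For all $s,t,u\in S$,*

$$\mu(s)(u)\approx_{3|s|-1}e(s,u)\qquad\text{and}\qquad\|\mu(s),\mu(t)\|\approx_{3|s|+3|t|-1}e(s,t).$$

We now have an exact congruence near the table, but it need not respect truth values. To correct this, we attach the truth value as one more coordinate. The *table structure* $\mathcal M_h$ has universe $A^S\times A$, the map $D(x,a)=a$, and the operations

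$$\#\big((x_1,a_1),\dots,(x_k,a_k)\big)=\big(\widehat\#(\bar x),\ \#(\bar a)\big)\qquad(\#\in\mathcal L),$$

$$(x,a)\equiv(y,b)\ =\ \big(x\mathbin{\widehat\equiv}y,\ \|x,y\|\wedge(a\leftrightarrow b)\big).$$

Let $V$ be the homomorphism with $V(p)=(\mu(p),h(p))$, and put $v=D\circ V$.

**Proposition 4.** *If $L$ is non-expansive, then $\mathcal M_h$ is an $A$-model.*

**Proposition 5.** *If $L$ is non-expansive and $S$ covers $\theta$, then $v(\theta)\approx_{3|\theta|}h(\theta)$.*

**Theorem 2 (Completeness).** *Let $L$ be non-expansive, let $A$ be an $L$-algebra, and let $S$ cover $\varphi$. If $\varphi$ is true in all $A$-models, then $\alpha_S^{3|\varphi|}\to\varphi$ is valid in $A$. Consequently,*

$$\vdash_{L^\equiv}\varphi\qquad\text{iff}\qquad\vdash_L\alpha_S^{3|\varphi|}\to\varphi.$$

*Proof.* Take any evaluation $h$ in $A$. By Proposition 4 and the assumption, $1\le v(\varphi)$. By Proposition 5,

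$$\eta^{3|\varphi|}\le\eta^{3|\varphi|}\,v(\varphi)\le h(\varphi).$$

So $h$ validates the implication. The equivalence follows by Theorem 1 and Proposition 1. ∎

### 3.3 Complexity

**Theorem 3.** *Let $L$ be non-expansive, for instance a commutative substructural logic. Then theoremhood in $L^\equiv$ and theoremhood in $L$ are equivalent under polynomial-time many-one reductions. So are the two consequence problems.*

*Proof.* By (1), (2), and (4), every $L$-algebra $A$ becomes an $A$-model when $D$ is the identity map and $\equiv$ is $\leftrightarrow$. Hence $L^\equiv$ and $L$ have the same consequence relation on identity-free formulas. This gives both reductions from $L$ to $L^\equiv$.

Conversely, let $n=|\varphi|$. After identities are renamed as fresh atoms, $\alpha_{S_\varphi}$ has size $O(n^3)$ and $\alpha_{S_\varphi}^{3n}\to\varphi$ has size $O(n^4)$. Theorem 2 therefore gives a polynomial-time reduction for theoremhood.

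For consequence, let $S$ be the union of the sets $S_\theta$ for $\theta\in\Gamma\cup\{\varphi\}$. We claim that

$$\Gamma\vdash_{L^\equiv}\varphi\qquad\text{iff}\qquad\Gamma\cup\{\alpha_S\}\vdash_L\varphi.$$

The direction from right to left follows from Theorem 1. For the other, let $h$ validate $\Gamma$ and $\alpha_S$. Then $\eta=1$, so $v$ agrees with $h$ on $\Gamma\cup\{\varphi\}$ by Proposition 5. As $v$ validates $\mathsf{Id}$ and $\Gamma$, it validates $\varphi$, and so does $h$. ∎

Thus any complexity-optimal decision procedure for $L$ yields one for $L^\equiv$.

### 3.4 Limits of the reduction

Non-expansiveness is exactly the condition under which this reduction works, and the exponent is optimal up to a constant factor.

**Proposition 6.**

1. *If a base logic $L$ is not non-expansive, then $L^\equiv$ has a theorem $\varphi$ such that $\nvdash_L\alpha_{S_\varphi}^k\to\varphi$ for all $k$.*
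2. *If $L$ is Łukasiewicz logic, then for every $n\ge1$ there is a theorem $\varphi$ of $L^\equiv$ with $|\varphi|<8n$ such that $\nvdash_L\alpha_{S_\varphi}^k\to\varphi$ for all $k<n$.*

### 3.5 Further preserved properties

The *finite model property* says that every non-theorem fails in a finite $L$-algebra or, for $L^\equiv$, in a finite model over one. The *disjunction property* says that $\vdash\varphi\vee\psi$ implies $\vdash\varphi$ or $\vdash\psi$. *Craig interpolation* says that if $\vdash\varphi\to\psi$, then $\vdash\varphi\to\theta$ and $\vdash\theta\to\psi$ for some $\theta$ whose atoms occur in both $\varphi$ and $\psi$. For $L^\equiv$, occurrences inside identities count.

Let $\mathsf{Id}_\varphi$ consist of the members of $\mathsf{Id}$ all of whose atoms occur in $\varphi$. The next proposition adapts the use of shared terms in classical equality interpolation [25].

**Proposition 7.** *If $L$ is non-expansive and $\vdash_{L^\equiv}\varphi\to\psi$, then $\mathsf{Id}_\varphi\cup\mathsf{Id}_\psi\vdash_L\varphi\to\psi$.*

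**Theorem 4.** *Let $L$ be non-expansive. Each of the finite model property, the disjunction property, and Craig interpolation holds for $L^\equiv$ if and only if it holds for $L$.*

*Proof.* Each property passes from $L^\equiv$ to $L$ by the first paragraph of the proof of Theorem 3. In an interpolant, replace $\equiv$ by $\leftrightarrow$. We prove the converses.

*Finite models.* If $\nvdash_{L^\equiv}\varphi$, then $\alpha_{S_\varphi}^{3|\varphi|}\to\varphi$ is refuted by some $h$ in a finite $L$-algebra. By Proposition 5, the finite model $\mathcal M_h$ refutes $\varphi$.

*Disjunction.* We use $\alpha_S$ as one uses a projective formula [8]. Suppose $\vdash_{L^\equiv}\varphi\vee\psi$, and let $S$ cover this formula. Let $A$ be the Lindenbaum algebra of $L$ on $\mathsf{FOR}$, and let $h$ be the quotient map. The associated evaluation $v$ validates $\mathsf{Id}$, so $1\le v(\varphi)\vee v(\psi)$. By the disjunction property of $L$, we may assume $1\le v(\varphi)$. Proposition 5 gives $\eta^{3|\varphi|}\le h(\varphi)$, that is, $\vdash_L\alpha_S^{3|\varphi|}\to\varphi$. Hence $\vdash_{L^\equiv}\varphi$.

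*Interpolation.* The usual local deduction theorem holds in $L$: if $\Gamma\vdash_L\theta$, then $\vdash_L\pi\to\theta$ for some finite product $\pi$ of formulas $\gamma\wedge1$ with $\gamma\in\Gamma$. Indeed, by (1) and (4), the relation "$\pi\le a\leftrightarrow b$ for some such $\pi$" is a congruence of the Lindenbaum algebra. The evaluation into the quotient validates $\Gamma$, and therefore identifies $\theta\wedge1$ with $1$.

Now let $\vdash_{L^\equiv}\varphi\to\psi$. Proposition 7 gives such products $\pi$ over $\mathsf{Id}_\varphi$ and $\rho$ over $\mathsf{Id}_\psi$ with

$$\vdash_L(\pi\cdot\varphi)\to(\rho\to\psi).$$

Take an interpolant $\theta$ in $L$, treating identities as atoms. An identity occurring on both sides contains only atoms common to $\varphi$ and $\psi$, so the same is true of $\theta$. Since $\pi$ and $\rho$ are theorems of $L^\equiv$, so are $\varphi\to\theta$ and $\theta\to\psi$. ∎

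## 4 Leibniz's law and modal logics

### 4.1 Overview

Let $L^=$ be $L^\equiv$ extended by *Leibniz's law*, which replaces any number of occurrences at once:

- **(LL)** $(\varphi\equiv\psi)\to(\theta[p/\varphi]\to\theta[p/\psi])$.

We can now allow more connectives. A *modulus* for $L$ is a one-variable $\mathcal L$-term $m$ which, in all $L$-algebras, is monotone and satisfies $1\le m(1)$ and

$$\prod_i m(a_i\leftrightarrow b_i)\le\#(\bar a)\leftrightarrow\#(\bar b)\qquad(\#\in\mathcal L).$$

We call $L$ *bounded* if it has a constant $\bot$ denoting the least element.

A non-expansive logic has modulus $m(p)=p$. A normal modal logic with boxes $\Box_1,\dots,\Box_n$ is a bounded base logic with modulus $p\wedge\Box_1p\wedge\dots\wedge\Box_np$. Here $\cdot$ is $\wedge$ and $\vdash_L$ is global consequence. In particular, necessitation applies to the identity axioms.

Call an element $c$ *stable* if $c\le1$, $c=c^2$, and $c\le m(c)$.

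**Proposition 8.** *An evaluation $h$ validating $\mathsf{Id}$ validates (LL) if and only if all values $h(s\equiv t)$ are idempotent. In that case, if $L$ has a modulus, these values are stable.*

Hence $L^==L^\equiv$ whenever $L$ has contraction, $a\le a^2$. This includes superintuitionistic and normal modal logics.

### 4.2 Equivalence with consequence

**Proposition 9.** *If $L$ has a modulus and $c$ is a stable element of an $L$-algebra, then the relation $c\le a\leftrightarrow b$ is a congruence of that algebra.*

**Proposition 10.** *Let $L$ be bounded and have a modulus, and let $S$ be a cover. Suppose $h$ validates $\alpha_S$ and $h(s\equiv t)$ is stable for all $s,t\in S$. Then some evaluation in the same algebra validates $\mathsf{Id}$ and (LL) and agrees with $h$ on all formulas covered by $S$.*

**Theorem 5.** *Let $L$ be a bounded base logic with a modulus. The following problems are equivalent under polynomial-time many-one reductions: theoremhood in $L^=$, consequence in $L^=$, and consequence in $L$.*

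*In particular, for a normal modal logic $L$ with finitely many modalities, theoremhood in $L^\equiv$ is polynomial-time equivalent to global consequence in $L$.*

*Proof.* The first problem is a special case of the second.

To reduce the second to the third, choose $S$ for $\Gamma\cup\{\varphi\}$ as in Theorem 3. Let $\Delta$ consist of $\alpha_S$ and the formulas

$$(s\equiv t)\to(s\equiv t)^2,\qquad(s\equiv t)\to m(s\equiv t)\qquad(s,t\in S).$$

These are theorems of $L^=$ by Theorem 1 and Proposition 8. Conversely, any evaluation validating $\Delta$ satisfies the assumptions of Proposition 10, since (E4) gives $h(s\equiv t)\le1$. Hence $\Gamma\vdash_{L^=}\varphi$ iff $\Gamma\cup\Delta\vdash_L\varphi$.

To reduce the third problem to the first, let $\Gamma$ and $\varphi$ be identity-free, and put $\gamma=1\wedge\bigwedge\Gamma$. We claim that

$$\Gamma\vdash_L\varphi\qquad\text{iff}\qquad\vdash_{L^=}(\gamma\equiv1)\to\varphi.$$

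Suppose $\Gamma\vdash_L\varphi$, and let $h$ validate $\mathsf{Id}$ and (LL). The element $c=h(\gamma\equiv1)$ is stable, and $c\le h(\gamma)\leftrightarrow1$. In the quotient given by Proposition 9, the induced evaluation validates $\Gamma$, and hence $\varphi$. So $c\le(h(\varphi)\wedge1)\leftrightarrow1$, which gives $c\le h(\varphi)$.

Suppose instead that some $h$ validates $\Gamma$ but not $\varphi$. Keep its values on atoms, and define an evaluation $v$ recursively by

$$v(s\equiv t)=\begin{cases}1&\text{if }v(s)=v(t),\\ \bot&\text{otherwise.}\end{cases}$$

By Propositions 1 and 8, $v$ validates $\mathsf{Id}$ and (LL). Since $v(\gamma\equiv1)=1$ and $v(\varphi)=h(\varphi)$, it refutes the implication. ∎

### 4.3 Results for particular logics

Theorems 3 and 5 turn the cited results on theoremhood and consequence in $L$ into the following results on theoremhood with identity. For $\mathsf{S4}$ and $\mathsf{S5}$, recall that $\gamma\vdash_L\varphi$ iff $\vdash_L\Box\gamma\to\varphi$.

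| Base logic $L$ | $L^\equiv$ | $L^=$ |
|---|---|---|
| Classical logic | coNP-complete | same logic |
| Intuitionistic logic [19] | PSPACE-complete | same logic |
| Łukasiewicz, Gödel, product, $\mathsf{BL}$ [10] | coNP-complete | coNP-complete |
| $\mathsf{FL_{ew}}$ [11, 22] | PSPACE-complete | TOWER-complete |
| $\mathsf{MALL}$ [15] | PSPACE-complete | undecidable |
| $\mathsf{S5}$ [13] | coNP-complete | same logic |
| $\mathsf{S4}$ [13] | PSPACE-complete | same logic |
| $\mathsf K$ [4] | EXPTIME-complete | same logic |
| $\mathsf K\times\mathsf K$ [5, 17] | undecidable | same logic |

The logic $\mathsf K\times\mathsf K$ is itself decidable [5], so Suszko's axioms do not preserve decidability of modal logics. Without contraction, even the choice of primitive connectives matters.

**Corollary 1.** *Let $L$ be $\mathsf{MALL}$ with the definable connective $\mathrm{sq}(p)=p\cdot p$ taken as primitive. Then theoremhood in $L^\equiv$ is undecidable.*

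*Proof.* The logic $L$ has modulus $p\cdot p$. Let $h$ validate $\mathsf{Id}$. By (G4) and (I3),

$$h(s\equiv t)\cdot h(\mathrm{sq}(s\equiv s))\le h(\mathrm{sq}(s\equiv t)).$$

The second factor is $1$, so all identity values are idempotent and $L^\equiv=L^=$. Now apply Theorem 5 and the undecidability of consequence in $\mathsf{MALL}$. ∎

## 5 Conclusions

Adding Suszko's identity to a commutative substructural logic preserves its complexity, and preserves and reflects the finite model property, the disjunction property, and Craig interpolation. The reason is that a linear number of uses of finitely many equality axioms suffices. For bounded logics with a modulus, Leibniz's law makes identities reusable, and theoremhood becomes exactly as hard as consequence in the base logic.

Three directions remain outside these theorems. The first is theoremhood in $L^\equiv$ for modal logics without contraction. The second concerns non-commutative bases and non-normal modalities without a modulus. The third concerns systems, such as Grzegorczyk's logic of descriptions, that impose algebraic laws on the denotations themselves. The operations (5) need not satisfy such laws.

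## A Omitted proofs

### A.1 Proof of Proposition 1

Assume condition 1. Schemes (I1) and (I2) give $1\le E(s,s)$ and (G4). By induction on a context $\chi$, we get $E(s,t)\le E(\chi[s],\chi[t])$. Hence (I3) gives

$$E(s,t)\,h(\chi[s])\le h(\chi[t]).\tag{6}$$

We apply (6) to three contexts:

- $(s\equiv[\,])\wedge1$ gives $E(s,t)\le1$, and so (G1);
- $[\,]\equiv s$ gives $E(s,t)\le E(t,s)$, and so (G2);
- $u\equiv[\,]$ gives $E(u,s)E(s,t)\le E(u,t)$, which is (G3).

Together with (I3), conditions (G1) and (G2) yield $E(s,t)\le h(s)\leftrightarrow h(t)$. This proves condition 2.

Assume condition 2. The relation $E(s,t)=1$ is a congruence of $\mathsf{FOR}$, and it implies $h(s)=h(t)$. The quotient, with $D$ induced by $h$ and $V$ the quotient map, satisfies condition 3.

In any $A$-model, (I1) follows from (G1), (I2) from (G4), and (I3) from $E(x,y)\le D(x)\leftrightarrow D(y)$. So condition 3 implies condition 1. None of these arguments introduces new atoms. ∎

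### A.2 Proof of Proposition 2

Conditions (G1)–(G3) hold in each coordinate by (1), and they pass to finite meets.

For (G4), put $c=\prod_i\|x_i,y_i\|$ and fix $u\in S$. For each $r=\#(r_1,\dots,r_k)\in S$, law (2) gives

$$c\le\big(x_1(r_1)\cdots x_k(r_k)\,e(r,u)\big)\leftrightarrow\big(y_1(r_1)\cdots y_k(r_k)\,e(r,u)\big).$$

By (3), $c\le\widehat\#(\bar x)(u)\leftrightarrow\widehat\#(\bar y)(u)$. If there is no such $r$, this inequality just says $c\le1$. Now take the meet over $u$. ∎

### A.3 Proof of Proposition 3

We prove the first claim by induction on $s$, for all $u\in S$ at once. For atoms and constants, $\mu(s)(u)=e(s,u)$.

Let $s=\#(s_1,\dots,s_k)$ with $k\ge1$, and put

$$g=\bigvee_{r=\#(r_1,\dots,r_k)\in S}e(s_1,r_1)\cdots e(s_k,r_k)\,e(r,u).$$

All $s_i$ and $r_i$ belong to $S$. The induction hypothesis, (2), and (3) give $\mu(s)(u)\approx_jg$, where

$$j=\sum_i(3|s_i|-1)=3|s|-3-k.$$

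The term with $r=s$, together with (E1), shows that $\eta^ke(s,u)\le g$. For every $r$ in the join, (E3) and (E2) give

$$\eta^2\prod_ie(s_i,r_i)\cdot e(r,u)\le\eta\,e(s,r)\,e(r,u)\le e(s,u).$$

So $\eta^2g\le e(s,u)$. Therefore $g\approx_{k+2}e(s,u)$, and $j+k+2=3|s|-1$, as required.

For the second claim, put $f=\bigwedge_{u\in S}(e(s,u)\leftrightarrow e(t,u))$. By the first claim, (2), and (3),

$$\|\mu(s),\mu(t)\|\approx_{3|s|+3|t|-2}f.$$

By (E2), $\eta\,e(s,t)\le f$. Using (E1) and the coordinate $u=t$, we also have

$$\eta f\le e(t,t)\,\big(e(s,t)\leftrightarrow e(t,t)\big)\le e(s,t).$$

Thus $f\approx_1e(s,t)$, which finishes the proof. ∎

### A.4 Proof of Proposition 4

The map $D$ commutes with $\mathcal L$ by definition, and

$$E\big((x,a),(y,b)\big)=\|x,y\|\wedge(a\leftrightarrow b).$$

This is the meet of the equivalences of all coordinates. It therefore satisfies (G1)–(G3), lies below $a\leftrightarrow b$, and equals $1$ only for equal pairs.

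For (G4), let $X_i=(x_i,a_i)$, $Y_i=(y_i,b_i)$, and $c=\prod_iE(X_i,Y_i)$. Proposition 2 gives $c\le\|\widehat\#(\bar x),\widehat\#(\bar y)\|$. It remains to compare the last coordinates of $\#(\bar X)$ and $\#(\bar Y)$.

For $\#\in\mathcal L$, use (4). For $\equiv$, these coordinates are $E(X_1,X_2)$ and $E(Y_1,Y_2)$. By (G2) and (G3), multiplying either of them by $c$ gives an element below the other. ∎

### A.5 Proof of Proposition 5

We use induction on $\theta$. On atoms, $v$ and $h$ agree. If the main connective of $\theta$ belongs to $\mathcal L$, the indices add by (4), and their sum is less than $3|\theta|$.

Let $\theta$ be $s\equiv t$. Then $s,t\in S$ and

$$v(\theta)=\|\mu(s),\mu(t)\|\wedge\big(v(s)\leftrightarrow v(t)\big).$$

Put $j=3|s|+3|t|+1\le3|\theta|$. Proposition 3 gives

$$\eta^jv(\theta)\le e(s,t)\qquad\text{and}\qquad\eta^je(s,t)\le\|\mu(s),\mu(t)\|.$$

By (E4), the induction hypothesis, and (1),

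$$\eta^je(s,t)\le\big(v(s)\leftrightarrow h(s)\big)\big(h(s)\leftrightarrow h(t)\big)\big(h(t)\leftrightarrow v(t)\big)\le v(s)\leftrightarrow v(t).$$

Hence $\eta^je(s,t)\le v(\theta)$ as well, and $v(\theta)\approx_je(s,t)=h(\theta)$. ∎

### A.6 Proof of Proposition 6

For part 1, suppose (4) fails for $\#$ at $\bar a,\bar b$. By Proposition 1, the formula

$$\varphi=\prod_i(p_i\equiv q_i)\to\big(\#(\bar p)\leftrightarrow\#(\bar q)\big)$$

is a theorem of $L^\equiv$. The set $S_\varphi$ consists of $1$ and the distinct atoms $p_i,q_i$, so (E3) has no instances. Put $h(p_i)=a_i$, $h(q_i)=b_i$, and $h(s\equiv t)=h(s)\leftrightarrow h(t)$ for $s,t\in S_\varphi$. By (1) and (2), $h(\alpha_{S_\varphi})=1$, but $h$ does not validate $\varphi$.

For part 2, take $\varphi=((p\equiv q)^n\cdot p^n)\to q^n$. It has size $8n-1$ and is a theorem by (I3). In $[0,1]$, put $h(p)=1$ and $h(q)=1-1/n$, and give every identity the value $1$. Then $h(\varphi)=0$, while $h(\alpha_{S_\varphi}^k)=1-k/n>0$ for $k<n$. ∎

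### A.7 Proof of Proposition 7

Let $h$ validate $\mathsf{Id}_\varphi\cup\mathsf{Id}_\psi$. Call a formula *left* if all its atoms occur in $\varphi$, *right* if all occur in $\psi$, and *shared* if it is both. A pair is *pure* if both members are left or both are right.

Write $[s,t]=h(s\equiv t)$. By Proposition 1, this is a graded congruence on the left formulas and on the right formulas, and $[s,t]\le h(s)\leftrightarrow h(t)$ for pure pairs.

Let $S$ consist of $1$ and the subformulas of $\varphi$ and $\psi$. It covers $\varphi\to\psi$. Let $W\subseteq S\times S\times A$ be the least set that contains $(s,t,[s,t])$ for each pure pair and is closed under these rules:

- from $(s,t,w)$ infer $(t,s,w)$;
- from $(s,t,w)$ and $(t,u,w')$ infer $(s,u,ww')$;
- from $(s_i,t_i,w_i)$, $1\le i\le k$, infer $(\#(\bar s),\#(\bar t),\prod_iw_i)$, provided $k\ge1$ and both formulas belong to $S$.

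We claim that every $(s,t,w)\in W$ satisfies:

(i) if the pair is pure, then $w\le[s,t]$;

(ii) if one of $s,t$ is left and the other is right, then $w\le[s,r][r,t]$ for some shared formula $r$, not necessarily in $S$.

When both conditions apply, one of $s,t$ is shared, and their conclusions are equivalent by (G1) and (G3). In the induction we may therefore assign to each formula one side to which it belongs, and check only the corresponding condition. The initial triples and the first rule are immediate.

For the second rule, if $s,t,u$ are on the same side, use (G3). If only $u$ is on the other side, then for some shared $r$,

$$ww'\le[s,t][t,r][r,u]\le[s,r][r,u].$$

The case of $s$ is symmetric. If only $t$ is on the other side, then for some shared $r,r'$,

$$ww'\le[s,r][r,t][t,r'][r',u]\le[s,r][r,r'][r',u]\le[s,u].$$

For the third rule, give the arguments the side of their compound formula. If the two sides agree, use (G4). Otherwise choose shared $r_i$ with $w_i\le[s_i,r_i][r_i,t_i]$. By (G4) on each side, $\#(\bar r)$ witnesses (ii). This proves the claim. It follows by (1) that always $w\le h(s)\leftrightarrow h(t)$.

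Every pair in $S^2$ has a weight in $W$, obtained by passing through the formula $1$. Each weight is a product of powers of finitely many fixed elements below $1$, and increasing an exponent cannot increase the product. By Dickson's lemma, every subset of $\mathbb N^d$ has finitely many minimal elements. Hence, for each pair $(s,t)$, finitely many weights dominate all the others. Let $e(s,t)$ be their join.

By (i), $e(s,t)=[s,t]$ for pure pairs, so $e(s,s)=1$. We also have $e(s,t)\le h(s)\leftrightarrow h(t)\le 1$. Since products distribute over joins, the three rules make $e$ symmetric, transitive, and compatible with the connectives within $S$.

Let $h'$ be the evaluation with $h'(s\equiv t)=e(s,t)$ for $s,t\in S$ that agrees with $h$ on atoms and on all other identities. It agrees with $h$ on all left and all right formulas, and it validates $\alpha_S$. By Theorem 2 it validates $\varphi\to\psi$, and hence so does $h$. ∎

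### A.8 Proof of Proposition 8

Let $c=h(s\equiv t)\le1$. If $p$ occurs $n$ times in $\theta$, then $n$ applications of (6) give

$$c^n\,h(\theta[p/s])\le h(\theta[p/t]).$$

If $c$ is idempotent, then $c\le c^n$ for every $n\ge0$, and (LL) follows.

Conversely, assume (LL) and choose $p$ not occurring in $s$. Taking $\theta=(s\equiv p)^2$ gives $c\le c^2$, and hence $c=c^2$. Taking $\theta=m(s\equiv p)$ gives $c\le c\cdot m(1)\le m(c)$. ∎

### A.9 Proof of Proposition 9

The relation is an equivalence by (1) and idempotence. If $c\le a_i\leftrightarrow b_i$ for $1\le i\le k$, then

$$c\le c^k\le m(c)^k\le\prod_im(a_i\leftrightarrow b_i)\le\#(\bar a)\leftrightarrow\#(\bar b).$$

So every operation respects it. ∎

### A.10 Proof of Proposition 10

We use the notation of Section 3.2, now with $\eta=1$. By Propositions 2 and 3, $F(s,t)=\|\mu(s),\mu(t)\|$ is a graded congruence on $\mathsf{FOR}$ that equals $e$ on $S^2$.

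A *step* replaces $\chi[r]$ by $\chi[r']$, where $r,r'\in S$, and has weight $e(r,r')$. The weight of a finite chain of steps is the product of their weights, and the empty chain has weight $1$. The step weights are finitely many commuting idempotents, so there are only finitely many chain weights. Let $E(s,t)$ be the join of the weights of the chains from $s$ to $t$, or $\bot$ if there is no such chain.

Chains can be reversed, concatenated, and performed inside a context. Together with distributivity and $a\cdot\bot=\bot$, this shows that $E$ is a graded congruence. Its values are joins of idempotents below $1$, and so are idempotent.

By (G4) and (G3) for $F$, every chain from $s$ to $t$ has weight at most $F(s,t)$. For $s,t\in S$, a single step has weight $e(s,t)$. Hence $E=e$ on $S^2$.

Let $v$ be the evaluation that agrees with $h$ on atoms and has $v(s\equiv t)=E(s,t)$ for all $s,t$. It agrees with $h$ on every formula covered by $S$.

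For $r,r'\in S$ and $c=e(r,r')$, we show by induction on $\chi$ that

$$c\le v(\chi[r])\leftrightarrow v(\chi[r']).$$

For the empty context, this is (E4). If the main connective of $\chi$ belongs to $\mathcal L$, apply the induction hypothesis and Proposition 9. If $\chi$ is $\chi'[\,]\equiv u$, then the definition of $E$ and (G1)–(G3) give

$$c\le E(\chi'[r],\chi'[r'])\le E(\chi'[r],u)\leftrightarrow E(\chi'[r'],u).$$

The case $u\equiv\chi'[\,]$ is symmetric.

Multiplying along chains and taking joins yields $E(s,t)\le v(s)\leftrightarrow v(t)$. By Proposition 1, $v$ validates $\mathsf{Id}$, and by Proposition 8 it validates (LL). ∎
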